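# Margin Based PU Learning with Adversarial Negatives and One Positive Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong et al. (2018) proposed that a margin on the positive side is what allows learning from positive and unlabeled (PU) data to succeed. They studied truncated Gaussian data with a large margin. We show that any fixed margin suffices, with no distributional assumption on the negatives. Suppose that the positives are log-concave with bounded covariance and form an $\alpha$ fraction of the unlabeled data. An adversary may place the negatives anywhere behind a margin of width $\tau$. We recover the positive class up to error $\epsilon$ from one labeled example in time $d^{\mathrm{poly}(1/(\alpha\tau\epsilon))}$. Statistical query algorithms need an exponent polynomial in $1/\tau$, even for truncated Gaussian positives.

Exponential tails prevent polynomial approximation alone from giving such an exponent. We remove this obstacle with a structure theorem: under any log-concave distribution, every direction is a sum of a head, which can be guessed from the cumulants, and a remainder whose moments up to a prescribed order are sub-Gaussian. The theorem also gives agnostic learning of halfspaces under all log-concave distributions in time $d^{\mathrm{poly}(1/\epsilon)}$.

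## Introduction

A PU learner receives some labeled positives and a large unlabeled sample. Most guarantees assume that the labeled examples form a representative sample of the positive class (Elkan and Noto 2008; Bekker and Davis 2020). The required size of that sample grows with the dimension (Mansouri and Ben-David 2025). Gong et al. (2018) suggested that the unlabeled data can do much more of the work when the positives keep a distance $\tau$ from the decision boundary. Their analysis concerns truncated Gaussians with $\tau$ above a constant, and they ask for an extension to more general distributions.

Two lines of work recover a class from unlabeled data with few or no labels.

The first allows small margins but models both classes. Cao and Vempala (2023) give a fully polynomial algorithm for affine images of products of a symmetric log-concave law, with a band removed from one factor.

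The second, list-decodable estimation, models one class and allows arbitrary remaining data (Diakonikolas, Kane, and Stewart 2018; Kothari and Steinhardt 2017; Storozhenko 2026). It locates the mean of that class to within several standard deviations. This does not separate the class from negatives that lie a fraction of a standard deviation beyond its edge.

We ask whether a small positive margin suffices when only the positives are modeled. We prove that it does. The main difficulty is the tails. A log-concave law can have marginals with density proportional to $e^{-|t|}$. Against this weight, polynomials approximate a step at a rate that is only logarithmic in the degree (Freud, Giroux, and Rahman 1978). For the same reason, polynomial regression for agnostic learning under log-concave laws (Kalai et al. 2008) has an exponent that is exponential in $1/\epsilon$.

Our contributions are the following.

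- **A structure theorem (Theorem 1).** We give a sampler that sees only the cumulants of a distribution satisfying a Poincaré inequality. For every unit vector $w$, with probability $d^{-O(K^4)}$ it returns $v$ such that the centered marginal along $w-v$ has $L^K$ norm $O(\sqrt K)$.
- **PU learning from one label (Theorem 2).** For log-concave positives and adversarial negatives, we recover the positive class in time $d^{\mathrm{poly}(1/(\alpha\tau\epsilon))}$. The class prior need not be known.
- **The price of a small margin (Theorem 3).** Statistical query algorithms need complexity $d^{\Omega(\tau^{-1/2})}$.
- **Agnostic learning (Theorem 4).** Halfspaces can be learned to error $\mathrm{opt}+\epsilon$ under every log-concave marginal in time $d^{\tilde O(\epsilon^{-8})}$.

Section 2 gives the model and notation. Section 3 describes the algorithm, Section 4 contains the proofs, and Section 5 concludes.

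## Background and Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes sufficiently large universal constants, and $d\ge2$. Running times count real arithmetic operations, with Gaussian sampling and eigendecomposition available.

**The model.** Let $\alpha,\tau\in(0,1]$. The positive distribution $P$ on $\mathbb R^d$ satisfies the Poincaré inequality

$$\mathrm{Var}_P f\le \mathbb E_P|\nabla f|^2\quad\text{for all locally Lipschitz } f. \tag{1}$$

The unlabeled set $X_U$ has $n$ points. A hidden subset $X_+$ consists of $n_+\ge\alpha n$ independent draws from $P$. There are a unit vector $w^*$ and a number $c^*$ such that

$$\langle w^*,x\rangle\ge c^*+\tau\quad P\text{-almost surely},\qquad \langle w^*,x\rangle\le c^*\quad\text{on } X_U\setminus X_+ .$$

The negatives are otherwise arbitrary and may depend on $X_+$. The learner knows only $\alpha$ and $\tau$. We write $\hat U$ and $\hat P$ for the uniform distributions on $X_U$ and $X_+$.

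Inequality (1) holds for a standard Gaussian conditioned on any convex set (Brascamp and Lieb 1976). By the Kannan–Lovász–Simonovits (KLS) theorem, every log-concave law with covariance at most $I$ satisfies (1) up to a universal factor (Bizeul, Klartag, and Lehec 2026, building on a criterion of Song and Zhang). Rescaling removes that factor and changes $\tau$ by a constant. A law satisfying (1) has an exponential moment.

**Regular distributions.** For a distribution $Q$, a number $\Lambda\ge1$ and a polynomial $p$, let

$$R_Q(p)^2=\sum_{m\ge1}\Lambda^m|\mathbb E_Q\nabla^mp|^2=\Lambda\sum_{a=1}^d\Big[(\mathbb E_Q\partial_ap)^2+R_Q(\partial_ap)^2\Big]. \tag{2}$$

We call $Q$ *$(\Lambda,K)$-regular* if $\mathrm{Var}_Q\,p\le R_Q(p)^2$ whenever $\deg p\le K$. Let $D(p)$ denote $R_P(p)$ with $\Lambda=1$. Induction on the degree, using (1) and (2), gives $\mathrm{Var}_P\,p\le D(p)^2$. Thus $P$ is $(1,K)$-regular for every $K$.

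**Tensors.** Let $S$ be a symmetric tensor of order $r\ge2$. We write $S(y)$ for its contraction with $y$ in one index, and $S[y]=\langle S,y^{\otimes r}\rangle$. Let $S_{[j]}$ be $S$ arranged as a $d^j\times d^{r-j}$ matrix, and put

$$\|S\|_\flat=\max_{1\le j<r}\|S_{[j]}\|.$$

**Oscillation.** Put $s=\tau/8$. For a polynomial $f$, define

$$\mathrm{osc}_f(x)^2=\sum_{j\ge1}s^{2j}|\nabla^jf(x)|^2/j!^2 .$$

This is a positive semidefinite quadratic form in $f$. Taylor's formula and Cauchy–Schwarz give

$$|f(x')-f(x)|\le\mathrm{osc}_f(x)\qquad\text{whenever } |x'-x|\le s/2. \tag{3}$$

Finally, a *$\beta$-quantile interval* of $f$ under a finite measure $\mu$ is an interval $[l,r]$ with $\mu(f<l)\le\beta\le\mu(f\le l)$ and $\mu(f>r)\le\beta\le\mu(f\ge r)$.

## PU Learning by Filtering and Cutting

We first explain the idea. By (1), the positive class cannot be divided into two large parts with a nearly empty region between them. The margin is such a region between the two classes. We therefore search for a polynomial $f$ and a level $\theta$ for which few points satisfy $|f(x)-\theta|\le\mathrm{osc}_f(x)$. Every such cut leaves the positives nearly intact.

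For a cut of low degree to exist, $\langle w^*,x\rangle$ should have light tails. Consider a product of Laplace distributions. Its exponential tails come from the few large coordinates of $w^*$. One can guess these coordinates and ignore the points at which they are extreme. This resembles the head–tail decomposition of halfspaces on the cube (Servedio 2007).

A general log-concave law has no preferred coordinates. Algorithm 1 finds a substitute for them by contracting cumulant tensors with Gaussian vectors.

**Algorithm 1: Head sampler**

Input: a $(\Lambda,K)$-regular distribution $Q$, with $K\ge4$ even.

1. For $r\le K$, let $\kappa_r$ be the $r$-th cumulant tensor of $X/\sqrt\Lambda$, where $X\sim Q$. Put $T_r=\kappa_r/(2^rr!)$.
2. Set $\rho=K^{-1/2}$, $\sigma=1/(CK\sqrt{\log d})$ and $v=0$. Choose $J$ uniformly from $\{0,\dots,4K\}$.
3. Repeat $J$ times:
   - Choose $r\in\{3,\dots,K\}$ and $i\in\{1,\dots,r-2\}$ uniformly. Draw independent $y_1,\dots,y_i\sim\mathcal N(0,\sigma^2I)$.
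   - Put $S=T_r(y_1)\cdots(y_{i-1})$. Find unit tensors $A,B$ of positive orders with $\langle S(y_i),A\otimes B\rangle=\|S(y_i)\|_\flat$.
   - Define $u$ by $\langle u,y\rangle=\langle S(y),A\otimes B\rangle/\|S\|_\flat$ for all $y$, with $u=0$ if $S=0$. Add $\rho u/2$ to $v$.
4. Output $v$.

The negatives can destroy regularity, so Algorithm 2 first restores it by reweighting. For a target error $\epsilon\in(0,1)$, its parameters are

$$\zeta=\frac{\alpha^2\epsilon}{100},\qquad \beta=\frac{\zeta^2}{400},\qquad \delta=\frac{\alpha\beta\tau^2\epsilon}{10^5},\qquad \Lambda=\frac{10^4}{\alpha^2\delta},\qquad \eta=\Big(\frac{\beta\delta}{8}\Big)^2,$$

$$k=\lceil C\Lambda\tau^{-2}\log^2(16/\eta)\rceil. \tag{4}$$

**Algorithm 2: Filter and cut**

**Filter.** Start with weights $\omega\equiv1$ on $X_U$. Write $\mu=\omega\hat U$, let $|\mu|$ be its mass, and put $Q=\mu/|\mu|$. Abandon the current branch if $|\mu|<\alpha/2$. While $Q$ is not $(\Lambda,2k)$-regular:

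1. Find $p$ of least degree with $\mathrm{Var}_Q\,p=1>R_Q(p)^2$. Let $I=[l,r]$ be an $\alpha/8$-quantile interval of $p$ under $\mu$.
2. If $r-l\ge1/2$, create two branches. One sets $\omega=0$ on $\{p\le l\}$, and the other sets $\omega=0$ on $\{p\ge r\}$.
3. Otherwise put $g=\mathrm{dist}(p,I)^2$ and replace $\omega$ by $\omega(1-g/g_{\max})$. The maximum is over points of positive weight.

**Cut.** In each finished branch, let $\bar x$ be the mean of $Q$, and start with the partition $\{X_U\}$. For each part $S$, run the following trial up to $d^{Ck^4}$ times.

4. Draw $v$ from Algorithm 1 with $K=2k$. Put $H=\{x:|\langle v,x-\bar x\rangle|\le\sqrt{\Lambda k}\}$.
5. Let $f$ be a centered Gaussian random polynomial of degree less than $k$ in $x-\bar x$, whose coefficient tensors have joint covariance $Z$. Choose $Z$ to maximize, within additive error $10\beta$,
$$\iint_{S\times S}\min\{1,\mathbb E(f(x)-f(x'))^2\}\,d\mu\,d\mu$$
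subject to $\mathbb E\int_H\mathrm{osc}_f^2\,d\mu\le\eta$ and $\mathrm{tr}\,Z\le e^{2k}$.
6. Draw $f$. Draw $\theta$ uniformly from a $\beta$-quantile interval of $f$ under $\mu|_S$, if one exists. Put $M=\{|f-\theta|\le\mathrm{osc}_f\}$.
7. If $\mu(M)\le\delta$, and both $S\cap\{f>\theta\}$ and $S\cap\{f\le\theta\}$ have $\mu$-mass at least $\beta$, replace $S$ by these two parts and process each of them.

**Select.** Every final part $S$ of every branch gives a *candidate* $\{x\in S:\omega(x)\ge1/2\}$. Scan the candidates by decreasing size. Whenever a candidate has at least $\alpha n/2$ points not yet assigned, output those points as a new *cell*.

The labeled example is used only to choose a cell.

## Theoretical Results

We use the following concentration inequality (Tropp 2015, Theorem 4.1.1).

**Lemma 1.** *Let $B_a$ be $d_1\times d_2$ matrices and $g_a$ independent standard Gaussians. Put $\nu=\max\{\|\sum_aB_aB_a^\top\|,\|\sum_aB_a^\top B_a\|\}$. Then*
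$$\Pr\Big\{\Big\|\sum_ag_aB_a\Big\|>t\sqrt\nu\Big\}\le(d_1+d_2)e^{-t^2/2}.$$

### The structure theorem

Regularity bounds every flattening of the cumulants. The proof uses Appell polynomials. Li and Liu (2021) used these with the Poincaré inequality, and Kothari and Steinhardt (2017) obtained related flattening bounds.

**Lemma 2.** *Let $Q$ be $(\Lambda,K)$-regular and have an exponential moment. Then $\|T_r\|_\flat\le1$ for $2\le r\le K$.*

*Proof.* Rescale so that $\Lambda=1$. Put $\Phi(\theta)=\mathbb Ee^{\langle\theta,X\rangle}$, and define symmetric tensors $a_j(x)$ by
$$e^{\langle\theta,x\rangle}/\Phi(\theta)=\sum_{j\ge0}\langle a_j(x),\theta^{\otimes j}\rangle .$$
Applying $\mathbb E\nabla_x^m$ to the left side gives $\theta^{\otimes m}$. Hence, for symmetric $B$ of order $j\ge1$, the polynomial $p=\langle a_j,B\rangle$ has $\mathbb E\nabla^jp=B$ and $\mathbb E\nabla^mp=0$ for all other $m\ge0$. Regularity gives $\mathbb Ep^2\le|B|^2$ when $j\le K$. Therefore $C_{jl}=\mathbb E\,a_ja_l^\top$ has operator norm at most 1 for $1\le j,l\le K$.

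Now take logarithms in
$$\frac{\Phi(\theta+\theta')}{\Phi(\theta)\Phi(\theta')}=1+\sum_{j,l\ge1}(\theta^{\otimes j})^\top C_{jl}\,\theta'^{\otimes l}$$
and compare terms of bidegree $(j,l)$. This shows that $(\kappa_{j+l})_{[j]}/(j!\,l!)$ is the compression to symmetric tensors of
$$\sum_{m\ge1}\frac{(-1)^{m+1}}m\sum_{\substack{j_1+\dots+j_m=j\\ l_1+\dots+l_m=l}}C_{j_1l_1}\otimes\dots\otimes C_{j_ml_m},$$
where all indices are positive. There are at most $2^{j+l}$ terms, each of norm at most 1. Finally, $j!\,l!\le(j+l)!$. ∎

**Theorem 1.** *Let $K\ge4$ be even, and let $Q$ be as in Lemma 2, with mean $\bar x$. Fix any unit vector $w$. With probability at least $d^{-CK^4}$, Algorithm 1 outputs $v$ with*
$$|v|\le2,\qquad \big(\mathbb E_Q\langle w-v,X-\bar x\rangle^K\big)^{1/K}\le10\sqrt{\Lambda K}. \tag{5}$$

The proof borrows two devices. Random contractions controlled by flattening norms come from tensor decomposition (Ma, Shi, and Steurer 2016). The Gaussian shift comes from the proof of the dual Sudakov inequality (Ledoux and Talagrand 1991).

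*Proof.* Again take $\Lambda=1$. Call a vector $z$ with $|z|\le1$ *light* if $|T_r[z]|\le(2\rho)^{r-2}$ for $3\le r\le K$.

*Step 1: if $|z|\le1$ and $z$ is not light, one iteration finds $u$ with $\langle u,z\rangle\ge\rho/2$, with probability at least $d^{-CK^3}$.*

Let $S$ be symmetric, of order between 3 and $K$, and let $g$ be a standard Gaussian vector. Then $S(g)_{[j]}=\sum_ag_aB_a$, where $B_a=S(e_a)_{[j]}$. By symmetry,
$$\sum_aB_aB_a^\top=S_{[j]}S_{[j]}^\top,\qquad \sum_aB_a^\top B_a=S_{[j+1]}^\top S_{[j+1]} .$$
Apply Lemma 1 with $t=C\sqrt{K\log d}$ and take a union bound over $j$. By the choice of $\sigma$, with probability at least $3/4$,
$$\sigma\|S(g)\|_\flat\le(\rho/4)\|S\|_\flat . \tag{6}$$

Fix $r$ with $|T_r[z]|>(2\rho)^{r-2}$. We first analyze a shifted experiment, in which $y_i=z+\sigma g_i$ for $i\le r-2$. Put $S_0=T_r$ and $S_i=S_{i-1}(y_i)$. Conditionally on the past, $S_i[z]-S_{i-1}[z]$ is a centered Gaussian. So $|S_i[z]|\ge|S_{i-1}[z]|$ with probability at least $1/2$. With probability at least $4^{-r}$, this inequality and (6) for $(S_{i-1},g_i)$ both hold at every step.

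On this event, some $i$ satisfies
$$\|S_{i-1}(z)\|_\flat>\rho\|S_{i-1}\|_\flat .$$
Otherwise (6) would give $\|S_i\|_\flat\le(5\rho/4)\|S_{i-1}\|_\flat$ at every step. Since $S_{r-2}$ is a matrix, Lemma 2 would then give the contradiction
$$|T_r[z]|\le|S_{r-2}[z]|\le\|S_{r-2}\|_\flat\le(5\rho/4)^{r-2}.$$

For this $i$, write $S=S_{i-1}$. By (6), $\|S(y_i)\|_\flat\ge(3\rho/4)\|S\|_\flat$. A second use of (6) shows that the tensors $A,B$ chosen by the algorithm satisfy $\langle S(z),A\otimes B\rangle\ge(\rho/2)\|S\|_\flat$. Thus $\langle u,z\rangle\ge\rho/2$. Also $|u|\le1$, because $\|S_{[1]}\|\le\|S\|_\flat$.

The algorithm draws unshifted vectors. Under their law, the likelihood ratio of the shifted experiment has second moment $e^{(r-2)|z|^2/\sigma^2}$. By Cauchy–Schwarz, the same set of sequences $(y_i)$ has unshifted probability at least $16^{-K}e^{-K/\sigma^2}$. The right $r$ and $i$ are chosen with probability at least $K^{-2}$. This proves Step 1.

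*Step 2: reaching a light remainder.* Put $z=w-v$. A successful iteration gives
$$|z-\rho u/2|^2\le|z|^2-\rho^2/4 .$$
Hence $z$ is light after at most $4K$ consecutive successes. The independent number $J$ equals the required number of iterations with probability $1/(4K+1)$. So with probability at least $d^{-CK^4}$ the final $z$ is light, and then $|v|\le2$.

*Step 3: moments of a light vector.* The number $\mathbb E\langle z,X-\bar x\rangle^K/K!$ is the coefficient of $t^K$ in $\exp(\sum_{r=2}^K2^rT_r[z]t^r)$. We have $|T_2[z]|\le1$ by Lemma 2. Bound the coefficients in absolute value and evaluate at $t=1/(8\rho)$. The exponent is then at most $8t^2=K/8$, so
$$\mathbb E\langle z,X-\bar x\rangle^K\le K!\,(8\rho)^Ke^{K/8}\le(10\sqrt K)^K. \qquad∎$$

Without the head $v$, the $L^K$ norm in (5) can be of order $K$. The improvement to $\sqrt K$ makes the Taylor approximation in the next lemma converge.

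**Lemma 3.** *Let $\Lambda\ge1$ and $\tau,\eta\in(0,1]$, and define $k$ by (4). Let $Q$ be $(\Lambda,2k)$-regular, and let a unit vector $w$ and a vector $v$ satisfy (5) with $K=2k$. Define $H$ as in step 4. For $c\in\mathbb R$, put*
$$y(x)=\mathbf 1\{\langle w,x\rangle>c\},\qquad \Gamma=\{x:|\langle w,x\rangle-c|<\tau/2\}.$$
*Then $Q(H^c)\le4/k$. Moreover, some polynomial $f$ in $x-\bar x$, of degree less than $k$ and with coefficient norm at most $e^k$, satisfies*
$$\int_{H\setminus\Gamma}\big[(f-y)^2+\mathrm{osc}_f^2\big]\,dQ\le\eta,\qquad \int_H|f-y|\,dQ\le\sqrt\eta+Q(\Gamma).$$

*Proof.* Translate so that $\bar x=0$. Regularity gives $\mathrm{Var}\langle v,X\rangle\le4\Lambda$, so Chebyshev's inequality proves the first claim.

Put $m=\lceil\frac12\log(16/\eta)\rceil$ and $W=2m/s$. Consider the probability density
$$\psi(u)=\frac{c_m}s\Big(\frac{\sin(u/s)}{u/s}\Big)^{2m}.$$
Using $\sin u/u\ge1-u^2/6$ on $|u|\le m^{-1/2}$ gives $c_m\le\sqrt m$. Let $G$ be the entire extension of $t\mapsto\int_{-\infty}^t\psi(u-c)\,du$. On the real line, $0\le G\le1$.

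Suppose $t$ is real, $|t-c|\ge\tau/2=4s$, and $z\in\mathbb C$ satisfies $|z-t|\le s$. Integrate along the horizontal ray from $z$ pointing away from $c$. This gives
$$|G(z)-\mathbf 1\{t>c\}|\le\sqrt m\int_3^\infty\Big(\frac{\cosh1}u\Big)^{2m}du\le3e^{-m}. \tag{7}$$

The Fourier transform of $\psi$ is supported on $[-W,W]$ and bounded by 1. Therefore $|G^{(j)}(z)|\le W^je^{W|\mathrm{Im}\,z|}$ for $j\ge1$. Let $q$ be the Taylor polynomial of $G$ at 0 of degree $k-1$. Its coefficients have absolute sum at most $e^W\le e^k$. For all real $t$ and $|z-t|\le s$,
$$|q(z)-G(z)|\le E(t):=e^{2m}\big(eW(|t|+s)/k\big)^k .$$

Now put $t=\langle w,x\rangle$. By (5) and the definition of $H$, the function $(|t|+s)\mathbf 1_H$ has $L^{2k}(Q)$ norm at most $17\sqrt{\Lambda k}$. By (4),
$$\|E(t)\mathbf 1_H\|_{L^2(Q)}\le e^{2m}\big(17eW\sqrt{\Lambda/k}\big)^k\le e^{2m-k}\le e^{-m}.$$

Take $f(x)=q(\langle w,x\rangle)$. Outside $\Gamma$, Parseval's identity and (7) give
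$$(f-y)^2+\mathrm{osc}_f^2=\frac1{2\pi}\int_0^{2\pi}|q(t+se^{i\phi})-y|^2\,d\phi\le(3e^{-m}+E(t))^2 .$$
Everywhere, $|f-y|\le3e^{-m}+E(t)+\mathbf 1_\Gamma$. Both bounds follow because $4e^{-m}\le\sqrt\eta$. ∎

### Filtering and cutting

We need two properties of the positive sample.

**Lemma 4.** *Suppose $\delta,\epsilon\ge1/k$ and $n_+\ge d^{Ck}$. With probability at least $1-\epsilon/2$, every polynomial $p$ of degree at most $2k$ satisfies*
$$\mathbb E_{\hat P}(p-\mathbb E_Pp)^2\le2D(p)^2,\qquad |\hat P(p\ge0)-P(p\ge0)|\le\delta. \tag{8}$$

*Proof.* The sets $\{p\ge0\}$ have VC dimension at most $(d+1)^{2k}$. The second bound therefore follows from uniform convergence (Vapnik 1998).

For the first bound, let $\mathbb E_Pp=0$ and take norms under $P$. Applying (1) to $p^2$ and to $p$ gives
$$\|p\|_4^4\le\|\nabla p\|_4^4+4\|p\|_4^2\|\nabla p\|_4^2,$$
so $\|p\|_4^2\le4.5\|\nabla p\|_4^2$. Also,
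$$\|\nabla p\|_4^2\le2\sum_a\big[(\mathbb E\partial_ap)^2+\|\partial_ap-\mathbb E\partial_ap\|_4^2\big].$$
Induction on the degree yields $\|p\|_4\le3^{\deg p}D(p)$.

Choose a $D$-orthonormal basis of the mean-zero polynomials of degree at most $2k$. Its Gram matrix under $P$ is at most $I$. The expected squared Frobenius error of its Gram matrix under $\hat P$ is at most $(d+1)^{4k}81^{2k}/n_+$. By Markov's inequality, this error is at most 1 with the required probability. ∎

We assume (8) from now on. The filter adapts the multifilter of Diakonikolas, Kane, and Stewart (2018). Define the *loss* of a weighting $\omega$ to be $1-\mathbb E_{\hat P}\,\omega$.

**Lemma 5.** *(a) If the loss is at most $1/2$ and $\Lambda\ge19/\alpha$, the polynomial chosen in step 1 satisfies*
$$\mathbb E_{\hat P}(p-\mathbb E_Pp)^2\le\lambda^2:=38/(\alpha\Lambda).$$
*(b) The filter has at most $2^{8/\alpha}$ branches, each of length at most $n$. Some finished branch has loss at most $\delta$.*

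*Proof.* (a) Let $j=\deg p$, so that $Q$ is $(\Lambda,j-1)$-regular. We prove by induction on the degree that
$$D(q)^2\le\frac{19}{\alpha\Lambda}R_Q(q)^2\qquad\text{whenever }\deg q\le j. \tag{9}$$
This is trivial for constants. Let $P'$ be the normalization of $\omega\hat P$. Then $P'\le2\hat P$ and $P'\le(2/\alpha)Q$. For $f=\partial_aq$, Cauchy–Schwarz gives
$$(\mathbb E_{P'}f-\mathbb E_Pf)^2\le4D(f)^2,\qquad (\mathbb E_{P'}f-\mathbb E_Qf)^2\le(2/\alpha)R_Q(f)^2 .$$
The induction hypothesis gives $D(f)\le R_Q(f)$. Hence
$$(\mathbb E_Pf)^2+D(f)^2\le3(\mathbb E_Qf)^2+13D(f)^2+\frac6\alpha R_Q(f)^2\le\frac{19}\alpha\big[(\mathbb E_Qf)^2+R_Q(f)^2\big].$$
Summing over $a$ and using (2) proves (9). Part (a) follows from (8) and $R_Q(p)<1$.

(b) Every step reduces some positive weight to zero. Every branching step removes mass at least $\alpha/8$. This proves the two counts.

We now follow one branch, maintaining inductively that its loss is at most $\delta$. Then $|\mu|\ge\alpha/2$, so the branch is never abandoned. Put $b=\mathbb E_Pp$.

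In step 2, delete $\{p\ge r\}$ if $b\le(l+r)/2$, and delete $\{p\le l\}$ otherwise. Deleted values lie at least $1/4$ from $b$, so the loss grows by at most $16\lambda^2$. These steps contribute at most $128\lambda^2/\alpha$ in total.

In step 3, Chebyshev's inequality gives $\mu(|p-b|\le2\lambda)\ge\alpha/4$. Hence $\mathrm{dist}(b,I)\le2\lambda$, and so $\mathbb E_{\hat P}\,g\le9\lambda^2$. On the other hand,
$$1=\sqrt{\mathrm{Var}_Q\,p}\le\sqrt{\mathbb E_Qg}+1/4,$$
which gives $\int g\,d\mu\ge\alpha/4$. The increase in loss is thus at most $36\lambda^2/\alpha$ times the decrease in $|\mu|$.

The total loss is at most $164\lambda^2/\alpha\le\delta$. ∎

The next lemma shows that cuts preserve the positive class on this branch.

**Lemma 6.** *A finished branch with loss at most $\delta$ produces a candidate containing at least a $1-\epsilon/10$ fraction of $X_+$.*

*Proof.* Consider an accepted cut. We have $\hat P(M)\le\mu(M)/\alpha+\delta$. The set $M$ is defined by a polynomial inequality of degree at most $2k$, so (8) gives $P(M)\le3\delta/\alpha$.

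The complement of $M$ consists of the open sets
$$A=\{f-\theta>\mathrm{osc}_f\},\qquad B=\{\theta-f>\mathrm{osc}_f\}.$$
By (3), their distance is at least $\tau/16$. If both are nonempty, apply (1) to $\min\{1,16\,\mathrm{dist}(x,A)/\tau\}$. This function is 0 on $A$ and 1 on $B$. In all cases we obtain
$$P(A)P(B)\le256P(M)/\tau^2 .$$
One of $P(A)$ and $P(B)$ is at least $1/4$. Using (8) again, one side of the cut has $\hat P$-mass at most
$$1025P(M)/\tau^2+\delta\le4000\delta/(\alpha\tau^2)=\beta\epsilon/25 .$$

There are at most $1/\beta$ cuts in the branch. Following the other side of each cut leads to a final part of $\hat P$-mass at least $1-\epsilon/25$. Removing the points with $\omega<1/2$ costs at most a further $2\delta$. ∎

On every branch, including those that have lost many positives, a part containing both classes gets cut.

**Lemma 7.** *Suppose that $\mu(S\cap X_+)\ge\zeta$ and $\mu(S\setminus X_+)\ge\zeta$ in a finished branch. Then one trial splits $S$ with probability at least $\beta d^{-Ck^4}$.*

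*Proof.* Condition on the event of Theorem 1 for $w^*$. Apply Lemma 3 with $c=c^*+\tau/2$ to obtain a polynomial $f_*$. No point of $X_U$ lies in $\Gamma$, and $\mu\le Q$. Thus $f_*$ times a standard Gaussian is feasible in step 5.

Outside a set of mass $4/k+16\eta\le\zeta/2$, the polynomial $f_*$ is within $1/4$ of the indicator of $X_+$. Its objective value is therefore at least $2(\zeta/2)^2/4=50\beta$. The computed solution has value at least $40\beta$.

It follows that the pairs in $S\times S$ with $\mathbb E(f(x)-f(x'))^2\ge20\beta$ have mass at least $20\beta$. Each such pair satisfies $|f(x)-f(x')|\ge\sqrt\beta$ with probability at least $1/2$. So with probability at least $5\beta$, the pairs satisfying this inequality have mass at least $5\beta$. By Markov's inequality, $\int_H\mathrm{osc}_f^2\,d\mu\le\eta/\beta$ except with probability $\beta$. Both events hold with probability at least $4\beta$.

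Assume that they do, and let $[l,r]$ be the quantile interval in step 6. Pairs with a value outside $[l,r]$ have mass at most $4\beta$. Hence $r-l\ge\sqrt\beta$. Every $\theta\in(l,r)$ leaves mass at least $\beta$ on each side, and
$$\mathbb E_\theta\,\mu(M\cap H)\le\frac2{r-l}\int_H\mathrm{osc}_f\,d\mu\le\frac{2\sqrt\eta}\beta=\frac\delta4 .$$
Since $\mu(H^c)\le4/k\le\delta/2$, the cut is accepted with conditional probability at least $1/2$. ∎

### The main theorem

**Theorem 2.** *In the model of Section 2, let $k=\mathrm{poly}(1/(\alpha\tau\epsilon))$ be given by (4), and suppose $n\ge d^{Ck}$. Algorithm 2 runs in time $\mathrm{poly}(n)\,d^{O(k^4)}$ and outputs at most $2/\alpha$ disjoint cells. With probability at least $1-\epsilon$, one cell $S$ satisfies*
$$|S\,\triangle\,X_+|\le\epsilon|X_+| .$$
*On this event, a single uniformly random labeled point of $X_+$ lies in $S$ with probability at least $1-\epsilon$.*

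*Proof.* At most $2^{8/\alpha}\cdot2/\beta$ parts are examined. By Lemmas 4 and 7, with probability at least $1-\epsilon$, (8) holds and no final part has $\mu$-mass at least $\zeta$ in both classes. Then the minority class of every candidate has $\hat U$-mass at most $2\zeta$.

Put $a=n_+/n\ge\alpha$. Let $S_1$ be the first candidate in the scan whose positives have $\hat U$-mass above $2\zeta$. Its negatives have mass at most $2\zeta$. By Lemmas 5 and 6 and the order of the scan, $S_1$ exists and $\hat U(S_1)\ge a(1-\epsilon/10)$.

At most $2/\alpha$ cells are output before $S_1$ is reached. Together they contain positives of mass at most $4\zeta/\alpha$. The unassigned positives in $S_1$ therefore have mass at least
$$a(1-\epsilon/10)-6\zeta/\alpha\ge a(1-0.16\epsilon)\ge\alpha/2 .$$
So $S_1$ yields a cell. Its symmetric difference with $X_+$ has mass at most $0.16\epsilon a+2\zeta\le\epsilon a$.

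For the running time, step 1 and Algorithm 1 use eigenproblems of size $d^{O(k)}$. Step 5 maximizes a concave function over a bounded convex set of matrices of that size. Its Lipschitz constants are controlled by the centered moments of $Q$ up to order $2k$, which are $d^{O(k^2)}$ by Lemma 2. The ellipsoid method therefore solves it within the stated time. ∎

The theorem also gives a predictor for new points. Suppose the unlabeled points are drawn independently from $\pi P+(1-\pi)N$, where $\pi\ge2\alpha$ and $N$ is any distribution on the negative side. Let $x_0\sim P$ be the labeled example. To classify a test point $x$, add $x$ and $x_0$ to the sample, shuffle it, and run Algorithm 2. Predict positive exactly when the two points share a cell.

Given the shuffled sample, $x_0$ is uniform among its positives, and $x$ is uniform among the remaining points. Also $n_+\ge\alpha n$ except with probability $\epsilon$. The prediction is therefore wrong with probability at most $5\epsilon$. If $x_0$ comes from an unknown biased law with density at most $B$ relative to $P$, this bound becomes $5B\epsilon$.

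### The price of a small margin

With $\tau=0$, the unlabeled law can be $\mathcal N(0,I)$ for every $w^*$, so it carries no information about the classes. Small margins are computationally costly for a related reason.

A *statistical query* of tolerance $t$ returns the mean of a chosen function $g:\mathbb R^d\to[-1,1]$ under the unlabeled law, up to error $t$ (Kearns 1998). The following bound uses the moment-matching method of Diakonikolas, Kane, and Stewart (2017).

**Theorem 3.** *Fix $\tau\le1/400$ and put $\ell=\lfloor\tau^{-1/2}/20\rfloor$. There are instances with margin $\tau$, indexed by unit vectors $w$, whose positives have prior at least $0.49$ and follow $\mathcal N(0,I)$ conditioned on $\langle w,x\rangle\ge\tau$, with the following property. Let a learner receive any fixed number of labeled positives and make $d^{\ell/6}$ queries of tolerance $d^{-\ell/6}$. For uniform $w$ and a suitable oracle, its probability of achieving error at most $0.4$ tends to zero as $d\to\infty$.*

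*Proof.* Let $\varphi$ be the standard normal density. Let $L_j$ be the orthonormal Legendre polynomials on $[-1,0]$, and put
$$h(t)=\mathbf 1_{[-1,0]}(t)\sum_{j\le\ell}L_j(t)\int_0^\tau L_j\varphi .$$
Standard Legendre bounds give $|L_j|\le\sqrt{2j+1}$ on $[-1,0]$ and $|L_j|\le\sqrt{2j+1}\,e^{2j\sqrt\tau}$ on $[0,\tau]$. Hence $|h|\le0.8(\ell+1)^2\tau\le\varphi/10$ on $[-1,0]$.

It follows that $\psi=\varphi\mathbf 1_{\mathbb R\setminus(0,\tau)}+h$ is a density whose moments of orders $0,\dots,\ell$ are Gaussian. Let the unlabeled law be $\psi$ along $w$ and an independent standard Gaussian on $w^\perp$. Label the points by the sign of $\langle w,x\rangle$.

Let $|\xi|\le1$ be orthogonal under $\varphi$ to all polynomials of degree at most $j$, and put $\xi_w(x)=\xi(\langle w,x\rangle)$. In Gaussian $L^2$, the Hermite expansion gives $|\langle\xi_w,\xi_{w'}\rangle|\le|\langle w,w'\rangle|^{j+1}$. Bound the operator norm of $\mathbb E_w\,\xi_w\otimes\xi_w$ by its Hilbert–Schmidt norm. For $|g|\le1$ this yields
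$$\mathbb E_w\langle g,\xi_w\rangle^2\le\big(\mathbb E\langle w,w'\rangle^{2j+2}\big)^{1/2}\le\Big(\frac{2j+1}d\Big)^{(j+1)/2}. \tag{10}$$

The oracle returns the Gaussian mean whenever that is a valid answer, and the true mean otherwise. First suppose that the labeled examples are replaced by standard Gaussians independent of $w$.

Apply (10) with $\xi=\psi/\varphi-1$ and $j=\ell$. By a union bound, all Gaussian answers are valid with probability $1-O_\ell(d^{-1/2})$. The hypothesis produced from these answers is independent of $w$.

Apply (10) again with $\xi=\mathrm{sign}$ and $j=0$. With probability $1-o(1)$, that hypothesis disagrees with $\mathrm{sign}\langle w,x\rangle$ on Gaussian mass $1/2-o(1)$. Its error on the instance is then at least $0.9(1/2-\tau)-o(1)>0.4$.

Each true labeled example has density at most 3 relative to a standard Gaussian. Restoring the labeled examples multiplies the success probability by at most a constant. ∎

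### Agnostic learning

Theorem 1 also applies when there is no margin and the labels are arbitrary. Efficient constant-factor approximations are known under log-concave marginals (Diakonikolas, Kane, and Ma 2026; Zheng 2026). For error $\mathrm{opt}+\epsilon$, the best earlier exponent we know is exponential in $1/\epsilon$. Statistical query algorithms need exponent $\Omega(\epsilon^{-2})$ even for Gaussians (Diakonikolas et al. 2021).

**Theorem 4.** *Let a distribution on $\mathbb R^d\times\{0,1\}$ have a log-concave marginal density. Let $\mathrm{opt}$ be the infimum of the error over affine halfspaces. In time $d^{\tilde O(\epsilon^{-8})}$, with probability at least $0.9$, one can find a polynomial threshold function with error at most $\mathrm{opt}+\epsilon$.*

*Proof.* We may assume that $\epsilon$ is small. Estimate the covariance within a constant factor from $\mathrm{poly}(d)$ samples. By the KLS theorem, after an affine map the marginal $P$ satisfies (1) and has covariance at least $I/C$. Its one-dimensional marginals then have densities bounded by a constant.

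Take $\Lambda=100$, $\tau=\epsilon$ and $\eta=\epsilon^2$ in (4), so that $k=\tilde O(\epsilon^{-2})$. Draw $d^{Ck}$ fresh examples, and let $Q$ be their empirical marginal. Apply Lemma 4 with $\delta=\epsilon$, and Lemma 5(a) with $\alpha=1$ and $\omega\equiv1$. Neither uses the margin. They show that $Q$ is $(\Lambda,2k)$-regular, since a violating polynomial would give $1\le38/100$.

Fix a halfspace $y$ with error at most $\mathrm{opt}+\epsilon$. Run Algorithm 1 with $K=2k$ a total of $d^{Ck^4}$ times. With high probability, some output satisfies (5) for the normal of $y$, and $Q(\Gamma)=O(\epsilon)$. For that output, Lemma 3 gives a polynomial with $\int_H|f-y|\,dQ=O(\epsilon)$.

For each output, follow Kalai et al. (2008) on the examples in $H$. Minimize the empirical absolute loss over polynomials of degree less than $k$ by linear programming, and choose the best threshold. A uniform threshold in $[0,1]$ has expected classification loss at most the absolute loss. Since $Q(H^c)\le4/k$, one of the resulting classifiers has empirical error at most $\mathrm{opt}+O(\epsilon)$.

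Return the classifier with least empirical error. Uniform convergence over polynomial threshold functions of degree less than $k$ transfers the bound to the population. Rescaling $\epsilon$ completes the proof. ∎

## Conclusion

For a log-concave positive class of known scale, any fixed positive margin permits polynomial-time learning to any fixed accuracy from one labeled example, wherever the negatives lie behind that margin. The exponent is polynomial in $1/\tau$ because the exponential tails of a marginal are carried by a head that can be sampled from the cumulants.

The exponents are large, and we report no experiments. The lower bound holds only for statistical queries, and its power of $1/\tau$ does not match the upper bound. It also remains open whether the exponent can be polylogarithmic in $1/(\alpha\epsilon)$, whether the output can be a halfspace, and whether the margin can be measured in the unknown covariance of the positives.
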